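# Dissipative spectral form factor for the elliptic Ginibre orthogonal and symplectic ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen, Kumar, Sarkar and Kulkarni computed the dissipative spectral form factor (DSFF) of the complex elliptic Ginibre ensemble and related it to the form factor of the GUE. We solve the real and quaternion Gaussian ensembles, for every dimension $D$, every asymmetry parameter $\tau\in[0,1]$ and every complex time $T$. The DSFF is given by the integrals for the GOE or GSE form factor, with elementary weights inserted. We then prove a large-$D$ formula whose error bounds are uniform in $\tau$ and $T$. For fixed $\tau<1$ and $|T|\ge\log^3D$, it gives the dip, ramp and plateau in closed form up to a factor $1+o(1)$. In particular, the formula conjectured by Cipolloni and Grometto for real matrices misses a factor of two on the ramp along the imaginary time axis.

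*Introduction.—* The DSFF was introduced by Li, Prosen and Chan [1] to detect chaos in systems with complex spectra. It is known exactly for the complex Ginibre ensemble [1,2]. Sen, Kumar, Sarkar and Kulkarni [3] extended the exact solution to the elliptic Ginibre unitary ensemble (eGinUE) and found a scaling relation with the spectral form factor (SFF) of the GUE. Akemann, Byun and Oh [4] proved the eGinUE asymptotics when $1-\tau$ and the time scale as powers of the dimension.

Lindblad generators, quantum channels and stochastic matrices have spectra that are symmetric under complex conjugation. The Gaussian models with this symmetry are the orthogonal and symplectic ensembles, eGinOE and eGinSE, and much less is known about their DSFF. At $\tau=0$ it was studied numerically in Ref. [1]. For real matrices with independent entries, Cipolloni and Grometto [5] determined it for $|T|\ll D^{2/7}$, which is before the ramp begins, and conjectured a formula for $1\ll|T|\ll D^{1/2}$. The extension to the other Dyson classes is proposed in Ref. [3], and the real case is left open in Remark 2 of Ref. [4].

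Here we treat both classes. We obtain exact formulas at finite dimension and one asymptotic formula for all degrees of non-Hermiticity and all directions of complex time. The proofs are in the Supplemental Material.

*Dissipative spectral form factor (DSFF).—* For eigenvalues $z_1,\dots,z_D$ and $T=t+is=|T|e^{i\varphi}$, put $Z=\sum_n e^{it\,\mathrm{Re}\,z_n+is\,\mathrm{Im}\,z_n}$. The DSFF is

$$
\mathcal F(t,s)=\frac{\langle|Z|^2\rangle}{D}=\frac{\mathcal M^2+\mathcal V}{D},\qquad \mathcal M=\langle Z\rangle,\qquad \mathcal V=\langle|Z-\mathcal M|^2\rangle. \tag{1}
$$

In the notation of Ref. [3], $\mathcal M^2/D=\mathcal F_{\rm dis}$ and $\mathcal V/D=1-\mathcal F_{\rm conn}$. The ensembles below are invariant under $z\to-z$ and $z\to\bar z$. Hence $\mathcal M$ is real, and we take $t,s\ge0$.

*Elliptic Ginibre ensembles.—* Let $\mathbf G$ be a $D\times D$ Ginibre matrix with $\langle|G_{ij}|^2\rangle=1/D$. It is real for $\beta=1$ and complex for $\beta=2$. For $\beta=4$ it is the complex representation of a quaternion matrix, so $D$ is even. Set

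$$
\mathbf H=\tfrac12\sqrt{1+\tau}\,(\mathbf G+\mathbf G^\dagger)+\tfrac12\sqrt{1-\tau}\,(\mathbf G-\mathbf G^\dagger),\qquad 0\le\tau\le1 .
$$

All $D$ eigenvalues are counted, with multiplicity. At $\tau=1$ these ensembles are the GOE, GUE and GSE. We use the parameters

$$
\kappa=\frac{1-\tau}{1+\tau},\quad a=\frac{(1+\tau)t}{2\sqrt D},\quad b=\frac{(1-\tau)s}{2\sqrt D},\quad (\alpha,\zeta)=\sqrt{\frac{1-\tau^2}{4D}}\,(t,s),\quad q=\alpha^2+\zeta^2 .
$$

Thus $\alpha=\sqrt\kappa\,a$ and $b=\sqrt\kappa\,\zeta$. As in Ref. [3], $\eta$ is defined by $\eta|T|=\sqrt{D(a^2+b^2)}$.

*Calculations and results.—* Put $\gamma=1$ for $\beta=1$ and $\gamma=-1$ for $\beta=4$. Let $\psi_n(p)=(2\pi)^{-1/4}(n!)^{-1/2}\mathrm{He}_n(p)e^{-p^2/4}$ be the orthonormal Hermite functions, and define

$$
Q(p,p')=\sqrt D\;\frac{\psi_D(p)\,p'^{\gamma}\psi_{D-1}(p')-p^{\gamma}\psi_{D-1}(p)\,\psi_D(p')}{p-p'} . \tag{2}
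$$

This kernel does not depend on $\tau$. Non-Hermiticity enters through two even weights. With $r=\sqrt\kappa\,p$, the first is

$$
\mu(p)=e^{-q/2}\omega_\gamma(r)-\delta_{\beta1}\,q\,e^{-\alpha^2/2}h(r), \tag{3}
$$

$$
\omega_\gamma(r)=\cos\zeta r+\gamma\zeta\,\frac{\sin\zeta r}{r},\qquad h(r)=\frac{e^{-\zeta^2/2}\omega_1(r)-e^{-r^2/2}}{r^2+\zeta^2}.
$$

Let $\tilde\mu$ be $\mu$ with $(t,s)$ replaced by $(0,2s)$. The second weight is

$$
\nu(p)=1+\tilde\mu(p)+\delta_{\beta1}\,\frac{4a^2e^{-\kappa p^2/2}}{p^2-4a^2}. \tag{4}
$$

Finally, put $m(p)=\frac12[(p+a)^{-\gamma}+(p-a)^{-\gamma}]\,\mu(p)$ and $n(p)=p^{-\gamma}\nu(p)$. Integrals run over $\mathbb R$ and are principal values at simple poles.

**Theorem 1.** *For $\beta=1,4$, every $D$ (even if $\beta=4$), every $\tau\in[0,1]$ and all $t,s\ge0$,*

$$
\mathcal M=\int m(p)\,Q(p+a,p-a)\,dp+\theta, \tag{5}
$$

$$
\mathcal V=\int n(p)\,Q(p,p)\,dp-2\iint m(p)m(p')\,Q(p+a,p'+a)\,Q(p-a,p'-a)\,dp\,dp'+\Theta. \tag{6}
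$$

*For even $D$, $\theta=\Theta=0$. For $\beta=1$ and odd $D$, with $\chi=\psi_{D-1}/\psi_{D-1}(0)$,*

$$
\theta=e^{-\alpha^2}\chi(2a),\qquad \Theta=1-\theta^2-4e^{-\alpha^2}\int m(p)\,Q(2a,p+a)\,\chi(p-a)\,dp .
$$

At $\tau=1$ we have $\mu=\tilde\mu=1$, and Eqs. (5) and (6) give the SFF of the GOE or GSE. Lowering $\tau$ only rescales the time and changes the weights. This is the form that the scaling relation of Ref. [3] takes for $\beta=1,4$. For $\beta=2$ the same calculation gives the weight $e^{-q/2}e^{-ibp}$ and recovers that relation.

For large $D$ the Hermite functions can be eliminated. Let $\rho(p)=\frac1{2\pi}\sqrt{(4D-p^2)_+}$ and

$$
\mathcal M_0=\int\mu(p)\,\frac{\sin(2\pi a\rho(p))}{2\pi a}\,dp,\qquad
\mathcal V_0=\int\rho(p)\nu(p)\,dp-2\int\rho(|p|+a)\,\frac{p^2\mu(p)^2}{p^2-a^2}\,dp. \tag{7}
$$

**Theorem 2.** *There are an absolute constant $C$ and a sequence $\varepsilon_D\to0$ such that, for $\beta=1,4$, $D\ge4$, all $\tau\in[0,1]$ and all $t,s\ge0$,*

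$$
|\mathcal V-\mathcal V_0|\le\varepsilon_D\min(t,D)+C\left[1+\min\big(\kappa|T|,\sqrt{\kappa D}\big)\right]\log^2D. \tag{8}
$$

*Moreover, $|\mathcal M-\mathcal M_0|\le C\log D$ for $t\le D/2$, and $|\mathcal M-\mathcal M_0|\le CD^{1/6}\log D$ for all $t$.*

The right side of Eq. (8) is uniformly $o(D)$. The ratio $\mathcal V_0/D$ depends only on $\kappa D$, $a/\sqrt D$ and $\zeta$. It is therefore the crossover function at weak non-Hermiticity [6], where $\kappa D$ is of order one and the times are of order $D$. At $\tau=1$ it is the semicircle average of the bulk GOE or GSE form factor, as in Ref. [7].

*Strong and mesoscopic non-Hermiticity.—* Write $j(x)=2J_1(x)/x$ and $\operatorname{sinc}x=(\sin x)/x$, and define

$$
\mathcal S=1-e^{-q}+j\big(2(1-\tau)s\big)\big(e^{-2\zeta^2}-e^{-q}\big),
$$

$$
g_1(\zeta)=\zeta e^{\zeta^2/2}\operatorname{erfc}(\zeta/\sqrt2),\qquad g_4(\zeta)=-\zeta e^{-\zeta^2/2}.
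$$

**Corollary 1.** *Let $\beta=1,4$. If $D(1-\tau)\to\infty$, then $\mathcal V/D=\mathcal S+o(1)$ uniformly in $T$. If $\tau<1$ is fixed, then uniformly for $|T|\ge\log^3D$,*

$$
\mathcal F=(1+o(1))\left\{\Big[\sqrt D\,e^{-q/2}j(2\eta|T|)+\frac{g_\beta(\zeta)}{\sqrt\kappa}\operatorname{sinc}\big((1+\tau)t\big)\Big]^2+\mathcal S\right\}. \tag{9}
$$

Equation (9) reduces to the eGinUE result when $t$ and $s$ are both large. The deviations lie in strips of width of order one around the two axes. At the Heisenberg time $|T|\asymp\sqrt D$, the strips subtend angles of order $D^{-1/2}$ in both ensembles. Reference [1] found this exponent numerically, except for a fitted value $0.56$ in the quaternion case near $\varphi=\pi/2$. Table I lists the ramp and plateau that follow from Eq. (9).

| Fixed direction | $\mathcal F/q$ for $D^{2/5}\ll\lvert T\rvert\ll D^{1/2}$ | Plateau, $\beta=1$ | Plateau, $\beta=4$ |
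|---|---|---|---|
| $\varphi=0$ | $2$ | $2$ | $2$ |
| $0<\varphi<\pi/2$ | $1$ | $1$ | $1$ |
| $\varphi=\pi/2$ | $2/(1-\tau)$ | $1+2/(\pi\kappa)$ | $1$ |

Table I. Limits as $D\to\infty$ at fixed $\tau<1$. The plateau is the range $|T|\gg\sqrt D$.

For the real Ginibre ensemble ($\beta=1$, $\tau=0$) and $\log^3D\le|T|\ll\sqrt D$, Eq. (9) gives

$$
D\mathcal F\sim\Big[\frac{2DJ_1(|T|)}{|T|}+\frac s2\operatorname{sinc}t\Big]^2+\frac{|T|^2}{4}+\frac{t^2-s^2}{4s}J_1(2s). \tag{10}
$$

The conjecture in Eq. (5) of Ref. [5] is Eq. (10) without the term $\frac s2\operatorname{sinc}t$. For Gaussian entries it therefore holds in this range whenever $t\to\infty$. It fails by a factor of two when $t=0$ and $D^{2/5}\ll s\ll D^{1/2}$. The missing term is implicit in the formula for the mean in Ref. [5], but is negligible against the dip envelope at the times treated there.

*Ramp and Thouless time.—* Away from the imaginary axis, one formula describes the dip and the ramp for every $\tau$.

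**Corollary 2.** *Let $\beta=1,4$, and let $\tau\in[0,1]$ depend arbitrarily on $D$. Suppose that $s=O(t)$, $\log^3D\le t=o(D)$ and $q\to0$. Then $\mathcal M=De^{-q/2}j(2\eta|T|)+O(\log D)$ and*

$$
\mathcal V\sim\frac{1-\tau^2}{4}\Big[|T|^2+(t^2-s^2)\,j\big(2(1-\tau)s\big)\Big]+\frac{(1+\tau)t}{\pi}\int_0^\pi|\cos\vartheta|\cos^2\big((1-\tau)s\cos\vartheta\big)\,d\vartheta. \tag{11}
$$

Following Ref. [3], define the Thouless time as the minimizer of the dip envelope $D^2/(\pi\eta^3|T|^3)$ plus the leading ramp. For fixed $\varphi\in[0,\pi/2)$ we find

$$
T_{\rm Th}\sim\begin{cases}\left[\dfrac{6D^2}{(1+\delta_{\varphi0})\,\pi\eta^3(1-\tau^2)}\right]^{1/5},&(1-\tau)\sqrt D\to\infty,\\[3mm] (3/4)^{1/4}\sqrt D/\eta,&(1-\tau)\sqrt D\to0.\end{cases} \tag{12}
$$

*Discussion.—* Together with Ref. [3], Theorem 1 gives the exact DSFF of the elliptic ensembles in all three Dyson classes. The key step is a Fourier transform along the real axis, which turns the skew inner product into multiplication by $p^{-\gamma}$ for every $\tau$.

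The calculation starts from known Pfaffian formulas [8–11]. The asymptotic analysis adapts two ideas from Hermitian matrices. One is to write the $\beta=1,4$ kernels as rank-one perturbations of the GUE kernel [12]. The other is the differentiation behind the Brézin–Hikami identity [13]. Our results concern Gaussian entries only, and the proof gives no rate for $\varepsilon_D$.

---

# Supplemental Material

Section I proves Theorem 1, and Sec. II proves Theorem 2. Section III derives the corollaries and Eq. (12).

## I. Exact expression of the DSFF for the eGinOE and eGinSE

Both sides of Eqs. (5) and (6) are continuous in $\tau$, so assume $\tau<1$. Put $\xi=x+iy=\sqrt D\,z/(1+\tau)$ and $c=\zeta/\sqrt\kappa$. Then $Z=\sum_nf(\xi_n)$ with $f=e^{2i(ax+cy)}$.

### A. Pfaffian formulas

For $0\le j<D$, let $\phi_j(\xi)$ be a polynomial of degree exactly $j$ times $e^{-(1+\tau)\xi^2/2}$. For bounded $g$, Refs. [8–11] give $\langle\prod_ng(\xi_n)\rangle=\text{const}\cdot\operatorname{Pf}[\mathfrak a_{jk}]$, with a constant independent of $g$. For $\beta=4$,

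$$
\mathfrak a_{jk}=\int_{\mathbb C}g(\xi)g(\bar\xi)\,\phi_j(\bar\xi)\phi_k(\xi)\,y\,e^{-2y^2/\kappa}\,d^2\xi .
$$

For $\beta=1$,

$$
\begin{aligned}
\mathfrak a_{jk}={}&\iint g(x)g(x')\,\phi_j(x)\phi_k(x')\operatorname{sgn}(x'-x)\,dx\,dx'\\
&-2i\int_{\mathbb C}g(\xi)g(\bar\xi)\,\phi_j(\bar\xi)\phi_k(\xi)\operatorname{sgn}(y)\operatorname{erfc}\big(\sqrt{2/\kappa}\,|y|\big)\,d^2\xi .
\end{aligned}
$$

For odd $D$, the matrix is bordered antisymmetrically by the vector $\int g(x)\phi_j(x)\,dx$.

Since $1+\kappa=2/(1+\tau)$, we may choose

$$
\phi_j(\xi)=\int e^{ip\xi-\kappa p^2/4}\psi_j(p)\,dp .
$$

For a function $F$, let $[F]_a$ be the $D\times D$ matrix with entries $\int\psi_j(p+a)F(p)\psi_k(p-a)\,dp$. Note that $[F]_{-a}=[F]_a^{\mathsf T}$. Using $(-1)^j\phi_j(\xi)=\phi_j(-\xi)$, Fourier inversion gives, for complex $\sigma,\sigma'$,

$$
(-1)^j\int e^{2iax}\phi_j(x+\sigma)\phi_k(x+\sigma')\,dx=2\pi\Big(\big[e^{-\kappa(p^2+a^2)/2}\,e^{-i(p+a)\sigma+i(p-a)\sigma'}\big]_a\Big)_{jk}. \tag{S1}
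$$

For a conjugate pair, $\sigma'=-\sigma=iy$, and the last exponential is $e^{-2py}$.

Take $g=e^{\epsilon f+\epsilon'\bar f}$. Then $\mathcal M$ and $\mathcal V$ are the coefficients of $\epsilon$ and $\epsilon\epsilon'$ in $\log\langle\prod g\rangle$. Dropping multiples of $\epsilon^2$ and $\epsilon'^2$,

$$
g(\xi)g(\bar\xi)=1+2\cos(2cy)\,(\epsilon e^{2iax}+\epsilon'e^{-2iax})+2\epsilon\epsilon'(1+\cos4cy),
$$

$$
g(x)g(x')=1+\epsilon(e^{2iax}+e^{2iax'})+\epsilon'(e^{-2iax}+e^{-2iax'})+2\epsilon\epsilon'\big(1+\cos2a(x-x')\big).
$$

We claim that, up to a constant factor,

$$
\big((-1)^j\mathfrak a_{jk}\big)=[p^{-\gamma}]_0+2\epsilon\mathbf M+2\epsilon'\mathbf M^{\mathsf T}+2\epsilon\epsilon'\mathbf N,\qquad \mathbf M=[m]_a,\quad\mathbf N=[n]_0. \tag{S2}
$$

For $\beta=4$, use $\int y\,e^{-2y^2/\kappa-2wy}dy\propto we^{\kappa w^2/2}$. By Eq. (S1), the insertion $e^{2iax}\cos2cy$ produces the function

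$$
e^{-\kappa(p^2+a^2)/2}\operatorname{Re}\big[(p+ic)e^{\kappa(p+ic)^2/2}\big]=e^{-q/2}(p\cos bp-c\sin bp)=m(p).
$$

Replacing $(a,c)$ by $(0,0)$ and by $(0,2c)$ gives $p$ and $p\tilde\mu$. This proves Eq. (S2) for $\beta=4$.

For $\beta=1$, put $\Xi(w)=(e^{\kappa w^2/2}-1)/w$. Integration by parts gives

$$
\int\operatorname{sgn}(y)\operatorname{erfc}\big(\sqrt{2/\kappa}\,|y|\big)e^{-2wy}\,dy=-\Xi(w).
$$

The complex part of $(-1)^j\mathfrak a_{jk}$ with insertion $e^{2iax}\cos2cy$ is therefore

$$
4\pi i\,\big[e^{-\kappa(p^2+a^2)/2}\operatorname{Re}\Xi(p+ic)\big]_a .
$$

In the real part put $x'=x+\sigma'$, and use $\int\operatorname{sgn}(\sigma')e^{ip\sigma'}d\sigma'=2i/p$ in the sense of distributions. The insertion $e^{i(2a-l)x+ilx'}$ gives

$$
4\pi i\,\big[e^{-\kappa(p^2+a^2)/2}(p-a+l)^{-1}\big]_a .
$$

Divide by $4\pi i$ and add the two parts. At order zero we get $e^{-\kappa p^2/2}[1/p+\Xi(p)]=1/p$. The coefficients of $2\epsilon$ and $2\epsilon\epsilon'$ are, respectively,

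$$
e^{-\kappa(p^2+a^2)/2}\Big[\frac p{p^2-a^2}+\operatorname{Re}\Xi(p+ic)\Big],\qquad
\frac1p+e^{-\kappa p^2/2}\Big[\frac p{p^2-4a^2}+\operatorname{Re}\Xi(p+2ic)\Big].
$$

These equal $m$ and $n$, because

$$
\operatorname{Re}\Xi(p+ic)=\frac{p\,[e^{(r^2-\zeta^2)/2}\omega_1(r)-1]}{p^2+c^2},\qquad\frac{p^2-a^2}{p^2+c^2}=1-\frac q{r^2+\zeta^2}.
$$

This proves Eq. (S2) for $\beta=1$.

### B. Inversion

Put $A=D^{1/4}\psi_D$ and $B=D^{1/4}\psi_{D-1}$. The projection onto $\mathcal H=\operatorname{span}(\psi_0,\dots,\psi_{D-1})$ has the kernel

$$
K(p,p')=\frac{A(p)B(p')-B(p)A(p')}{p-p'} .
$$

Let $(X,Y)=(B,-A)$ for $\beta=1$ and $(X,Y)=(A,B)$ for $\beta=4$. Directly from Eq. (2),

$$
S(p,p'):=K(p,p')+\frac{X(p)Y(p')}{p'}=\begin{cases}Q(p,p')/p',&\beta=1,\\ p\,Q(p,p'),&\beta=4.\end{cases} \tag{S3}
$$

The matrix $\mathbf J=[p]_0$ acts on $\mathcal H$ by $\mathbf J\psi=p\psi-\sqrt D\,(\psi_{D-1},\psi)\,\psi_D$. For $\beta=1$, Eq. (S3) says that $Q$ is the kernel of $\mathbf J$. For $\beta=4$, $Q$ lies in $\mathcal H\otimes\mathcal H$, and projecting Eq. (S3) onto $\mathcal H$ in the variable $p$ gives $\mathbf JQ=K$. In both cases $Q$ is the kernel of $\mathbf J^\gamma$.

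*Even $D$.* We have $\int\psi_j\psi_D\,dp/p=0$ for $j<D$. This follows from parity for even $j$, and from $\psi_j/p\in\mathcal H$ for odd $j$. Thus $[1/p]_0\mathbf J=1$, and the inverse of $[p^{-\gamma}]_0$ is $\mathbf J^\gamma$ in both ensembles. Expanding $\frac12\log\det$ of Eq. (S2) gives

$$
\mathcal M=\operatorname{tr}\mathbf J^\gamma\mathbf M,\qquad\mathcal V=\operatorname{tr}\mathbf J^\gamma\mathbf N-2\operatorname{tr}\mathbf J^\gamma\mathbf M\mathbf J^\gamma\mathbf M^{\mathsf T}.
$$

These are Eqs. (5) and (6).

*Odd $D$.* Define the vectors $\mathbf d_0=(\psi_j(0))_j$ and $\mathbf d_\pm=e^{-\alpha^2}(\psi_j(\pm2a))_j$, and let $\mathbf e$ be the coordinate vector of $\chi$. Now $\sqrt D\,\psi_D(p)/p=K(p,0)/\psi_{D-1}(0)$, so $[1/p]_0\mathbf J=1-\mathbf d_0\mathbf e^{\mathsf T}$. Also $[1/p]_0\mathbf e=0$ by the parity argument above, $\mathbf J\mathbf d_0=0$ because $Q(p,0)=0$, and $\mathbf d_0^{\mathsf T}\mathbf e=1$.

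After constant rescalings, the bordered matrix is $\mathbf B_0+\epsilon\mathbf B_1+\epsilon'\mathbf B_1^{\mathsf T}+\epsilon\epsilon'\mathbf B_2$, where

$$
\mathbf B_0=\begin{pmatrix}[1/p]_0&\mathbf d_0\\\mathbf d_0^{\mathsf T}&0\end{pmatrix}=\begin{pmatrix}\mathbf J&\mathbf e\\\mathbf e^{\mathsf T}&0\end{pmatrix}^{-1},\quad
\mathbf B_1=\begin{pmatrix}2\mathbf M&\mathbf d_+\\\mathbf d_-^{\mathsf T}&0\end{pmatrix},\quad
\mathbf B_2=\begin{pmatrix}2\mathbf N&\mathbf d_0\\\mathbf d_0^{\mathsf T}&0\end{pmatrix}.
$$

Since $\mathbf e^{\mathsf T}\mathbf d_\pm=\theta$, the same expansion gives $\mathcal M=\operatorname{tr}\mathbf{JM}+\theta$ and

$$
\mathcal V=\operatorname{tr}\mathbf{JN}-2\operatorname{tr}\mathbf{JMJM}^{\mathsf T}+1-\theta^2-2\mathbf d_+^{\mathsf T}\mathbf{JMe}-2\mathbf d_-^{\mathsf T}\mathbf{JM}^{\mathsf T}\mathbf e .
$$

The last two terms are equal, because $m$ is odd and $Q(-p,-p')=-Q(p,p')$. This proves Theorem 1. ∎

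For $\beta=2$, the generating function is proportional to $\det\int g\,\overline{\phi_j}\,\phi_k\,e^{-2y^2/\kappa}d^2\xi$. By Eq. (S1), the insertion $f$ gives $e^{-q/2}[e^{-ibp}]_a$. The matrix $[e^{-ibp}]_a$ is a truncated displacement operator, whose trace and Hilbert–Schmidt norm depend only on $a^2+b^2$. This is the scaling relation of Ref. [3].

## II. Derivation of the large-$D$ DSFF

In this section $\lesssim$ hides absolute constants, and every $o(\cdot)$ is uniform in $\tau$, $t$ and $s$.

### A. Hermite estimates and three lemmas

The ladder relations give

$$
\partial_p\binom AB=\mathbf L(p)\binom AB,\qquad\mathbf L(p)=\begin{pmatrix}-p/2&\sqrt D\\-\sqrt D&p/2\end{pmatrix},
$$

and hence

$$
(\partial_p+\partial_{p'})K(p,p')=-\tfrac12\big[A(p)B(p')+B(p)A(p')\big]. \tag{S4}
$$

We use two published estimates. The first [14] is

$$
|A(p)|+|B(p)|\lesssim E(p):=\big(D^{-2/3}+|1-p^2/(4D)|\big)^{-1/4}\le D^{1/6}, \tag{S5}
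$$

together with $|\psi_j(p)|\lesssim e^{-c_0p^2}$ for $j\le D$ and $|p|\ge3\sqrt D$, where $c_0>0$. The second [15] is

$$
|K(p,p)-\rho(p)|\lesssim\frac{\sqrt D}{4D-p^2}\qquad\text{for }|p|\le2\sqrt D-C_0D^{-1/6}.
$$

By Eqs. (S4) and (S5), $K(p,p)$ has derivative $O(D^{1/3})$ and decreases for $p>2\sqrt D$. Both $K(p,p)$ and $\rho$ have integral $D$. It follows that

$$
\sup_p|K(p,p)-\rho(p)|\lesssim D^{1/6},\qquad\int|K(p,p)-\rho(p)|\,dp\lesssim\log D. \tag{S6}
$$

In particular $|K(p,p')|\lesssim\sqrt D$.

Put $q_*=\min(q,1)$ and $\lambda=\sqrt{\kappa q_*}$. Then $\lambda\le1$ and $\lambda\sqrt D\le\min(\kappa|T|,\sqrt{\kappa D})$.

**Lemma 1.** *The weight $\mu$ is the Fourier transform of a measure of total variation $O(1)$. Moreover, $|\mu|\lesssim e^{-\alpha^2/4}$, $|\partial_p\mu|\lesssim\lambda$, and*

$$
q\,e^{-\alpha^2/2}\big(|h|+|\partial_rh|\big)\lesssim\frac{q_*\,e^{-\alpha^2/4}}{1+r^2}. \tag{S7}
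$$

*Proof.* As a function of $r$, $\omega_\gamma$ is the Fourier transform of $\frac12(\delta_\zeta+\delta_{-\zeta})+\frac12\gamma\zeta\,1_{[-\zeta,\zeta]}\,dk$. This measure is supported in $[-\zeta,\zeta]$ and has total variation $1+\zeta^2$. So the first term of Eq. (3) has the stated properties.

The numerator of $h$ is even and entire, and it vanishes at $r=\pm i\zeta$. Hence $h$ is entire. For $|\operatorname{Im}r|\le2$ the numerator is $O(e^{-\zeta^2/4}+e^{-(\operatorname{Re}r)^2/2})$. For $|\operatorname{Im}r|\le\frac12$ we have $|r^2+\zeta^2|\gtrsim1+|r|^2+\zeta^2$, unless both $\zeta\le1$ and $|\operatorname{Re}r|\le1$. In that case $h$ is bounded, by the maximum principle on $|r|\le2$. Cauchy's estimate now gives, for real $r$,

$$
|h|+|\partial_rh|\lesssim(1+r^2)^{-1}(1+\zeta^2)^{-1}.
$$

This implies Eq. (S7). The second term of Eq. (3) is therefore bounded in $H^1(dr)$, so its Fourier transform is bounded in $L^1$. Passing from $r$ to $p$ does not increase total variation and multiplies derivatives by $\sqrt\kappa$. ∎

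The next two lemmas compare

$$
\Lambda(p)=\int K(p+a,p'+a)K(p-a,p'-a)\,dp'
$$

with $\Lambda_0(p)=\min\{\rho(p+a),\rho(p-a)\}=\rho(|p|+a)$.

**Lemma 2.** *For all $a$ and $p$, $|\Lambda(p)-\Lambda_0(p)|\lesssim D^{9/20}$.*

*Proof.* In $L^2(dy)$, let $K_p(y)=K(p+y,p)$ and $s_p(y)=\sin(\pi\rho(p)y)/(\pi y)$. Their squared norms are $K(p,p)$ and $\rho(p)$, both $O(\sqrt D)$. Also $\Lambda=(K_{p+a},K_{p-a})$ and $\Lambda_0=(s_{p+a},s_{p-a})$. So it suffices to prove $\|K_p-s_p\|^2\lesssim D^{2/5}$.

Put $\ell=\pi\rho(p)$. If $\ell\le D^{2/5}$, the bound follows from Eq. (S6). Otherwise $\mathbf L(p)^2=-\ell^2$, so

$$
e^{y\mathbf L(p)}=\cos\ell y+\ell^{-1}\mathbf L(p)\sin\ell y
$$

has norm $O(D^{1/10})$. For $\Psi=(A,B)^{\mathsf T}$, Duhamel's formula and Eq. (S5) give $\Psi(p+y)=e^{y\mathbf L(p)}\Psi(p)+O(D^{1/10+1/6}y^2)$. Since $yK_p(y)=\det(\Psi(p+y),\Psi(p))$, we obtain

$$
K_p(y)=\frac{K(p,p)}{\rho(p)}\,s_p(y)+O(D^{13/30}|y|).
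$$

With Eq. (S6), this shows that $K_p-s_p$ has norm $O(1)$ on the interval $|y|\le D^{-3/10}$. Outside the interval, $s_p$ has squared norm $O(D^{3/10})$. The same holds for $K_p$, because the total squared norms differ by $O(D^{1/6})$ and the inner ones by $O(D^{1/4})$. ∎

**Lemma 3.** *Uniformly in $k\in\mathbb R$ and $0\le a\le3\sqrt D$,*

$$
\int e^{ikp}\,[\Lambda(p)-\Lambda_0(p)]\,dp=O(\log D)+o(a\sqrt D).
$$

*Proof.* The integral equals $e^{ika}[G(2a)-G_0(2a)]$, where

$$
G(y)=\iint e^{ikp}K(p+y,p'+y)K(p,p')\,dp\,dp',\qquad G_0(y)=\int e^{ikp}\min\{\rho(p+y),\rho(p)\}\,dp .
$$

By Eq. (S6), $G(0)-G_0(0)=O(\log D)$. Let $P_y$ be the projection with kernel $K(p-y,p'-y)$. Equation (S4) gives

$$
-\frac{e^{iky}}{\sqrt D}\,\partial_yG=\tfrac12\big[(\psi_{D-1},P_ye^{ikp}\psi_D)+(\psi_D,P_ye^{ikp}\psi_{D-1})\big]. \tag{S8}
$$

Also $\partial_yG_0=e^{-iky}\int_{y/2}^\infty e^{ikp}\,\partial_p\rho\,dp$. Substituting $p=2\sqrt D\cos\vartheta$ gives

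$$
-\frac{e^{iky}}{\sqrt D}\,\partial_yG_0=\int_0^{2\pi}\cos\vartheta\;e^{2ik\sqrt D\cos\vartheta}\;1\Big[2\cos\vartheta>\frac y{2\sqrt D}\Big]\frac{d\vartheta}{2\pi}. \tag{S9}
$$

Both expressions are bounded by one, so the range $y\le D^{-1/2}\log D$ contributes $O(\log D)$. It remains to show that their difference tends to zero along every sequence with $y\sqrt D\to\infty$ and $y\le6\sqrt D$. Passing to a subsequence, assume $y/\sqrt D\to y_0$ and $k\sqrt D\to k_0\in[-\infty,\infty]$.

Identify $\psi_{D+j}$ with $e^{ij\vartheta}\in L^2(d\vartheta/2\pi)$, and extend self-adjoint operators by zero to the modes $j<-D$. On trigonometric polynomials, $p/\sqrt D$ converges to multiplication by $2\cos\vartheta$. Let $\mathcal N=-\partial_p^2+p^2/4-\frac12$ be the number operator. Its translate by $y$ is $\mathcal N-yp/2+y^2/4$, so

$$
P_y=1_{(0,\infty)}(\mathcal Y),\qquad\mathcal Y=\frac{p-y/2}{\sqrt D}-\frac{2(\mathcal N-D)}{y\sqrt D}.
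$$

On trigonometric polynomials, $\mathcal Y\to2\cos\vartheta-y_0/2$. Convergence on a core implies strong resolvent convergence. This in turn gives strong convergence of bounded continuous functions of the operators, and of spectral projections whose endpoints are not eigenvalues of the limit [16]. Our limit is bounded and has no eigenvalues, so $P_y\to1[2\cos\vartheta>y_0/2]$ strongly.

If $k_0$ is finite, then also $e^{ikp}\to e^{2ik_0\cos\vartheta}$ strongly. Hence Eqs. (S8) and (S9) have the same limit.

If $k_0$ is infinite, Eq. (S9) tends to zero by the Riemann–Lebesgue lemma. For Eq. (S8), it suffices to show $(\psi_{D+l},e^{ikp}\psi_{D+j})\to0$ for fixed $l$ and $j$. Since $e^{-ikp}\mathcal Ne^{ikp}=\mathcal N-2ik\partial_p+k^2$, the function $e^{-ikp}\psi_{D+l}$ is an eigenvector of

$$
\frac{\mathcal N-D}{k\sqrt D}-\frac{2i\partial_p}{\sqrt D}.
$$

The squared modulus of the inner product is thus at most the largest atom of the spectral measure of this operator in the state $\psi_{D+j}$. As above, these measures converge weakly to the law of $2\sin\vartheta$. That law has no atoms, so the largest atom tends to zero. ∎

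### B. Error integrals

Write $u=p+a$, $v=p-a$, $u'=p'+a$ and $v'=p'-a$. Put $\Omega=1$ if $a\le\sqrt D/2$, and $\Omega=D^{1/3}$ otherwise.

We first treat $a\le3\sqrt D$. In this range $a\sqrt D\lesssim\min(t,D)$, and so

$$
(1+a)\,\Omega\log^2D=O(\log^2D)+o(\min(t,D)). \tag{S10}
$$

By the Gaussian decay of the Hermite functions, we may restrict all integrals to $|p|,|p'|\le10\sqrt D$. On this range $E(p),E(u),E(v)\gtrsim1$.

After partial fractions, each integrand below has at most one simple pole in each variable. The remaining factor and its first derivatives in each variable, including the mixed one, are bounded by a fixed power of $D$. When $\rho$ occurs, the same holds for its Hölder-$\frac12$ norm. Take $\delta=D^{-L}$ with $L$ a large constant. Deleting the $\delta$-neighbourhoods of the poles then changes each principal value by $O(D^{-1})$.

We may therefore estimate a pole $1/u$ by $1/|u|_\delta$, where $|u|_\delta=|u|+\delta$. Likewise $|K(p,p')|\lesssim E(p)E(p')/|p-p'|_\delta$.

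Put $\mathcal E(p)=E(u)E(v)$. Cauchy–Schwarz gives $\int\mathcal E^2\lesssim\sqrt D\log D$. Within distance $\sqrt D/2$ of $\pm a$, one factor of $\mathcal E$ is $O(1)$ and $\mathcal E^2\lesssim\Omega$. Consequently

$$
\int\frac{\mathcal E(p)\,dp}{|p\pm a|_\delta}\lesssim\Omega^{1/2}\log D, \tag{S11}
$$

$$
\iint\frac{\mathcal E(p)\mathcal E(p')}{|p-p'|_\delta}\,dp\,dp'\lesssim\sqrt D\log^2D,\qquad
\iint\frac{\mathcal E(p)\mathcal E(p')}{|p\pm a|_\delta\,|p-p'|_\delta}\,dp\,dp'\lesssim\Omega\log^2D. \tag{S12}
$$

For Eq. (S11), split the integral at distance $\sqrt D/2$ from the pole. The first bound in Eq. (S12) is Young's inequality. It implies the second on the region $|p\pm a|>\sqrt D/4$. On the remaining region, apply the argument for Eq. (S11) first in $p'$ and then in $p$.

### C. The double integral

Let $I$ be the double integral in Eq. (6). The reflection $(p,p')\to(-p,-p')$ shows that the two terms of $m(p')$ contribute equally. Keep the term $1/u'$ for $\beta=1$ and the term $v'$ for $\beta=4$. In both cases Eq. (S3) gives

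$$
I=\iint\mu(p)\mu(p')\,\frac pu\Big[K(u,u')+\frac{X(u)Y(u')}{u'}\Big]\Big[K(v,v')+\frac{X(v')Y(v)}{v}\Big]dp\,dp' .
$$

Since $p/(uv)=\frac12(1/u+1/v)$, the two terms containing $Y(v)/v$ are $O(\Omega\log^2D)$ by Eqs. (S11) and (S12).

In the other cross term, write $p/u=1-a/u$. The first part is $O(\Omega\log^2D)$ by Eq. (S12). The second part is

$$
-a\iint\Phi(u,u')\,\frac{X(u)Y(u')}{uu'}\,du\,du',\qquad\Phi(u,u')=\mu(u-a)\mu(u'-a)K(u-2a,u'-2a).
$$

Outside the square $|u|,|u'|\le1$, one pole factor is bounded, and Eq. (S12) gives $O(a\Omega\log^2D)$.

Inside the square we use parity. There $X$ and $Y$ are bounded, and they have opposite parities. Since $\Phi$ is symmetric, it may be replaced by $\frac12[\Phi(u,u')-\Phi(-u',-u)]$. These two points differ by a shift $u+u'$ along the diagonal. Equation (S4) and Lemma 1 therefore give

$$
|\Phi(u,u')-\Phi(-u',-u)|\lesssim\Omega\,(|u|+|u'|)\Big(1+\frac1{|u-u'|_\delta}\Big).
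$$

So the square also contributes $O(a\Omega\log^2D)$.

In the term $K(u,u')K(v,v')$, replace $\mu(p')$ by $\mu(p)$. By Lemma 1 and Eq. (S12), the error is at most a constant times

$$
\lambda\iint\Big(1+\frac a{|u|_\delta}\Big)\frac{\mathcal E(p)\mathcal E(p')}{|p-p'|_\delta}\,dp\,dp'\lesssim(\lambda\sqrt D+a\Omega)\log^2D .
$$

What remains is $\int\mu^2(1-a/u)\Lambda\,dp$, in which we replace $\Lambda$ by $\Lambda_0$. In the part with $a/u$, Lemma 2 bounds the error by $O(aD^{9/20}\log D)=o(a\sqrt D)$. In the other part, $\mu^2$ is a superposition of plane waves with bounded total variation, so Lemma 3 applies. Symmetrizing in $p$ and using Eq. (S10), we obtain

$$
I=\int\rho(|p|+a)\,\frac{p^2\mu^2}{p^2-a^2}\,dp+o(\min(t,D))+O\big((1+\lambda\sqrt D)\log^2D\big). \tag{S13}
$$

### D. The remaining terms

*The single integral.* By Eq. (S3), its integrand is $\nu(p)[K(p,p)+X(p)Y(p)/p]$. For the bounded part $1+\tilde\mu$ of $\nu$, replacing the bracket by $\rho$ costs $O(\log D)$, by Eqs. (S5) and (S6). For the last term of Eq. (4), use

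$$
\frac{4a^2}{p^2-4a^2}=\frac a{p-2a}-\frac a{p+2a},\qquad\frac{4a^2}{p(p^2-4a^2)}=\frac{1/2}{p-2a}+\frac{1/2}{p+2a}-\frac1p .
$$

The error from $K-\rho$ is $O(aD^{1/6}\log D)$, and the error from $XY/p$ is $O(\Omega\log D)$. Both are allowed in Eq. (8).

*Odd $D$.* Stirling's formula gives $|B(0)|\asymp1$. Hence $|\chi|\lesssim E$ and $\theta^2\lesssim\Omega$. The integral in $\Theta$ is

$$
\int\mu(p)\Big(1+\frac av\Big)K(2a,2a+v)\,\chi(v)\,dp-B(2a)\int\mu(p)\,\frac p{uv}\,A(u)\chi(v)\,dp .
$$

Equation (S11) bounds everything by $O((1+a)\Omega\log D)$, except the part with $a/v$ on $|v|\le1$. There $\chi(v)/v$ is odd. By Eq. (S4) and Lemma 1, the odd part of $\mu(a+v)K(2a,2a+v)$ is $O(\Omega)$. This part therefore obeys the same bound, and $\Theta$ is covered by Eq. (S10). Together with Eq. (S13), this proves Eq. (8) for $a\le3\sqrt D$.

*The range $a>3\sqrt D$.* Here $\max(|u|,|v|)=|p|+a>3\sqrt D$. Hence $I$, $\theta$ and $\Theta-1$ are exponentially small in $D$, and $\Lambda_0=0$. The weight $\nu$ is bounded on $|p|\le a$, and the region $|p|>a$ contributes an exponentially small amount to the single integral. Thus $\mathcal V=\mathcal V_0+O(\log D)$.

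*The mean.* The integrand of Eq. (5) is $\frac12\mu(p)[S(u,v)+S(v,u)]$. By Eq. (S11), or by exponential decay if $a>3\sqrt D$,

$$
\mathcal M=\int\mu(p)K(p+a,p-a)\,dp+O(\Omega^{1/2}\log D).
$$

For plane waves, the Laguerre formula for the displacement operator and an elementary integration give

$$
\int e^{ikp}K(p+a,p-a)\,dp=e^{-(a^2+k^2)/2}L^{(1)}_{D-1}(a^2+k^2),
$$

$$
\int e^{ikp}\,\frac{\sin(2\pi a\rho(p))}{2\pi a}\,dp=\iint_{p^2+y^2<4D}e^{ikp+iay}\,\frac{dp\,dy}{4\pi}=D\,j\big(2\sqrt{D(a^2+k^2)}\big). \tag{S14}
$$

Both depend only on $a^2+k^2$. At $a=0$ they differ by $O(\log D)$, by Eq. (S6), so they do for all $a$ and $k$. Lemma 1 now gives $\mathcal M-\mathcal M_0=O(\Omega^{1/2}\log D)$. Since $t\le D/2$ implies $\Omega=1$, Theorem 2 is proved. ∎

## III. Ramp, plateau and time scales

### A. Decomposition of $\mathcal V_0$

Equation (7) can be written as

$$
\mathcal V_0=\int\rho\,(1+\tilde\mu-2\mu^2)\,dp+2\int[\rho(p)-\rho(|p|+a)]\,\mu^2\,dp+\delta_{\beta1}\Sigma_1-2\Sigma_2, \tag{S15}
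$$

$$
\Sigma_1=\int\frac{4a^2\rho(p)e^{-\kappa p^2/2}}{p^2-4a^2}\,dp,\qquad\Sigma_2=\int\frac{a^2\rho(|p|+a)\mu^2}{p^2-a^2}\,dp .
$$

The second integral in Eq. (S15) is $O(a\sqrt D\,e^{-\alpha^2/4})$.

For $a>0$, the principal value $\int dp/(p^2-a^2)$ vanishes. If $F$ is even with Hölder-$\frac12$ constant $H$, subtracting $F(a)$ therefore gives $|\int a^2F\,dp/(p^2-a^2)|\lesssim Ha^{3/2}$. For $F=\rho\,e^{-\kappa p^2/2}$ we have $H\lesssim\sqrt D\,(\sqrt\kappa+D^{-1/2})^{1/2}$. By Lemma 1, the same holds for $F=\rho(|p|+a)\mu^2$, with an extra factor $e^{-\alpha^2/4}$. Thus

$$
|\Sigma_1|+e^{\alpha^2/4}|\Sigma_2|\lesssim a\sqrt D\,(\alpha+a/\sqrt D)^{1/2}. \tag{S16}
$$

Equations (3) and (S7) also give

$$
\Delta(p):=\mu(p)-e^{-q/2}\cos bp=O\Big(\frac{\sqrt{q_*}}{1+|r|}\Big), \tag{S17}
$$

and the same bound holds for $\tilde\mu-e^{-2\zeta^2}\cos2bp$. Finally, $\int\rho\cos2bp\,dp=D\,j(2(1-\tau)s)$.

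### B. Proof of Corollary 1

Let $\kappa D\ge1$. Then $a\sqrt D=\alpha\sqrt{D/\kappa}$ and $a/\sqrt D\le\alpha$. The last three terms of Eq. (S15) are $O(\min(\alpha,1)\sqrt{D/\kappa})$. This follows from the bounds above, except for $\Sigma_1$ when $\alpha\ge1$. In that case use the variable $r$. The factor $4\alpha^2/(r^2-4\alpha^2)$ is bounded for $|r|\le\alpha$. For $|r|>\alpha$, the function $D^{-1/2}\rho\,e^{-r^2/2}$ and its local Hölder-$\frac12$ constant are $O(e^{-r^2/4})$, which controls the principal value.

Inserting Eq. (S17) in the first integral of Eq. (S15) now gives

$$
\mathcal V_0=D\mathcal S+O\big(\sqrt{q_*D/\kappa}\,\log(2+\kappa D)\big). \tag{S18}
$$

With Eq. (8), this proves the first assertion.

Now fix $\tau<1$ and let $|T|\ge\log^3D$. Constants may depend on $\tau$. We claim that $\mathcal S\gtrsim q_*$. If $|j(2(1-\tau)s)|\le\frac12$, this follows from $|e^{-2\zeta^2}-e^{-q}|\le q_*$ and $1-e^{-q}\ge(1-e^{-1})q_*$. Otherwise $s$ is bounded and $j$ is positive, since $j>-\frac12$ everywhere. Then $\zeta\le\alpha$ for large $D$, so $\mathcal S\ge1-e^{-q}$. Hence $D\mathcal S\gtrsim\min(|T|^2,D)$, and Eqs. (8) and (S18) give $\mathcal V=(1+o(1))D\mathcal S$.

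For the mean, put $W(p)=\sin(2\pi a\rho(p))/(2\pi a)$. Then

$$
\pi W(0)=\sqrt D\operatorname{sinc}((1+\tau)t),\qquad|W(p)-W(0)|\lesssim\min(|p|,\sqrt D).
$$

By Eq. (S14),

$$
\mathcal M_0=De^{-q/2}j(2\eta|T|)+\int\Delta\,W\,dp. \tag{S19}
$$

The functions $x\mapsto[W(x\sqrt D)-W(0)]/(x\sqrt D)$ on $(-2,2)$ do not depend on $D$. They are uniformly bounded, depend continuously on $t$, and tend to zero pointwise as $t\to\infty$. They therefore form a precompact set in $L^1$, on which the Riemann–Lebesgue lemma is uniform. Consequently $\int W(p)\sin(bp)\,dp/p$ is always $O(\sqrt D)$, and it equals $\pi W(0)+o(\sqrt D)$ as $s\to\infty$, uniformly in $t$. Its coefficient in $\int\Delta W$ is $\gamma\zeta e^{-q/2}/\sqrt\kappa$, which is $O(\min(s/\sqrt D,1))$.

In the term containing $h$, replacing $W(p)$ by $W(0)$ costs $O(\log D)$, by Eq. (S7). The elementary integrals

$$
\int\frac{\omega_1(r)\,dr}{r^2+\zeta^2}=\frac\pi\zeta,\qquad\int\frac{e^{-r^2/2}\,dr}{r^2+\zeta^2}=\frac\pi\zeta\,e^{\zeta^2/2}\operatorname{erfc}(\zeta/\sqrt2)
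$$

give $\pi^{-1}\int\Delta\,dr=g_\beta(\zeta)+O(\min(\alpha^2,1))$. The last error contributes $O(1)$ after multiplication by $W(0)$. Thus

$$
\int\Delta\,W\,dp=\sqrt{D/\kappa}\;g_\beta(\zeta)\operatorname{sinc}((1+\tau)t)+o(\min(s,\sqrt D))+O(\log D).
$$

These errors, and $\mathcal M-\mathcal M_0$, are $o(\sqrt{D\mathcal S})$. Substitution in Eq. (1) proves Eq. (9). ∎

### C. Proof of Corollary 2 and the Thouless time

Since $s=O(t)$, we have $\sqrt{q/\kappa}\lesssim a$. When $\kappa=0$, the terms estimated with this bound vanish. Equation (S17) and $|W|\le1/(2\pi a)$ give $\int\Delta W\,dp=O(\log D)$. The formula for $\mathcal M$ then follows from Eq. (S19) and Theorem 2.

For $q\le1$,

$$
2\omega_\gamma(r)^2=1+\Big[\cos2\zeta r+2\gamma\zeta\,\frac{\sin2\zeta r}{r}\Big]+O\Big(\frac q{1+r^2}\Big).
$$

The bracket is the function that appears in $\tilde\mu$, and it equals $\cos2bp+O(q)$. With Eq. (S7), we get

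$$
1+\tilde\mu-2\mu^2=q+(\alpha^2-\zeta^2)\cos2bp+O(q^2)+O\Big(\frac q{1+r^2}\Big).
$$

Integration against $\rho$ gives the first term of Eq. (11). The error is $O(Dq^2+q\sqrt{D/\kappa})=o(\kappa t^2+t)$.

In the second integral of Eq. (S15), $\mu^2=\cos^2bp+O(q)$. Since $a/\sqrt D\to0$, the difference $\rho(p)-\rho(|p|+a)$ equals $a|\partial_p\rho|$ up to an $L^1$ error $o(a\sqrt D)$. The substitution $p=2\sqrt D\cos\vartheta$ gives the second term of Eq. (11), up to $o(t)$. By Eq. (S16), $\Sigma_1$ and $\Sigma_2$ are $o(t)$.

The integral in Eq. (11) is a positive continuous function of $(1-\tau)s$ that tends to one at infinity. Also $-\frac12<j\le1$. The right side of Eq. (11) is therefore at least a constant times $t+\kappa t^2$. This dominates all the errors above, and also the error in Eq. (8), since $t\ge\log^3D$. ∎

It remains to derive Eq. (12). Suppose first that $(1-\tau)\sqrt D\to\infty$. The dip envelope meets the ramp at $|T|\asymp(D^2/\kappa)^{1/5}$, where $\kappa|T|\to\infty$ and $q\to0$. There Eq. (11) is asymptotic to $(1+\delta_{\varphi0})(1-\tau^2)|T|^2/4$.

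If instead $(1-\tau)\sqrt D\to0$, the two meet at $|T|\asymp\sqrt D$, where $\kappa|T|\to0$. There Eq. (11) is asymptotic to $4\eta|T|/\pi$. In each case, adding $D^2/(\pi\eta^3|T|^3)$ and minimizing over $|T|$ gives Eq. (12).
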